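# When Is the Oracle Drift Attainable? Minimax Estimation Error for Arbitrary Weights under Nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle drift is the excess risk of a forecaster who knows all past distributions and minimizes their weighted risk. It describes the cost of nonstationarity only if a learner with one observation per period can keep up with this forecaster. Existing guarantees require curvature, mixing, and equivalent norms over time. We drop all three conditions and determine the minimax time-averaged gap, up to universal constants, for every nonnegative weight vector. The result covers square and absolute loss and classes of $N$ hypotheses, with $N$ at least polynomial in the window length. The gap is the value of an explicit convex program and is not determined by the effective sample size. For square loss and a smooth kernel with window $s$, it is of order $\log N/s$ if the kernel decreases to zero, $\sqrt{\log N/s}$ if it reaches zero non-monotonically, and $1$ if it is cut off. For a sliding window, the oracle drift can be arbitrarily small in a noiseless, correctly specified model in which almost nothing can be learned. In contrast, one learner attains the oracle drift of all exponential weights and all model resolutions simultaneously, with leading constant one, for every bounded process.

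## 1 Introduction

Consider a time series $X_t=(Z_t,Y_t)$, $t=1,\dots,T$, with marginal laws $P_t$ and risks $R_t(h)=\mathbb E_{P_t}[L(X,h)]$. Let $h_t^*$ be the Bayes predictor and $\bar h_t$ a minimizer of $R_t$ over a class $\mathcal H$. Given weights $w_j\ge0$ indexed by the lag $j$, the *weighted oracle* is

$$
\bar h_{w,t}\in\operatorname*{arg\,min}_{h\in\mathcal H}\ \sum_{i<t}w_{t-i}R_i(h).
$$

We assume throughout that minimizers exist. For a predictor $f_t$ computed from $X_1,\dots,X_{t-1}$, the decomposition of Brock and Nagler (2026b) reads

$$
\mathbb E L(X_t,f_t)-R_t(h_t^*)=\underbrace{\mathbb E L(X_t,f_t)-R_t(\bar h_{w,t})}_{\text{estimation}}+\underbrace{R_t(\bar h_{w,t})-R_t(\bar h_t)}_{\text{oracle drift}}+\underbrace{R_t(\bar h_t)-R_t(h_t^*)}_{\text{approximation}}.\tag{1}
$$

We evaluate $f_t$ on the actual next observation. For independent data, this agrees with their evaluation on an independent copy.

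Brock and Nagler show that the oracle drift can be much smaller than the discrepancy. But the weighted oracle sees the distributions, while a learner sees one draw from each. A small oracle drift is useful only when some learner has a small estimation term.

**Related Work.** Guarantees under drift are usually stated through total variation or discrepancy (Barve and Long, 1997; Mohri and Muñoz Medina, 2012; Hanneke and Yang, 2019). Brock and Nagler (2026a,b) bound the distance between weighted empirical risk minimization (ERM) and its population target in terms of the effective sample size. They assume a Bernstein condition, mixing, and equivalence of the norms $L_2(P_t)$ over time. Online learning needs no such conditions, but its comparators are restricted to change rarely or slowly (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009). The weighted oracle may change in every round. Appendix A gives further comparisons and credits the tools we use.

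**Problem Formulation.** Labels and predictions lie in $[-1,1]$. We consider two losses, distinguished by an exponent $r$:

$$
L(X,h)=(Y-h(Z))^2\quad(r=1),\qquad L(X,h)=|Y-h(Z)|\quad(r=2).
$$

For binary labels, the second is twice the error probability of a randomized classifier. Let $\mathcal H_N$ consist of the $N$ coordinate functions on $[-1,1]^N$. Every class of $N$ predictors reduces to $\mathcal H_N$ by using its predictions as features. The *minimax estimation error* of $w$ is

$$
\mathcal E_N(w)=\limsup_{T\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{process}}\ \frac1T\sum_{t=1}^T\big[\mathbb E L(X_t,f_t)-R_t(\bar h_{w,t})\big].
$$

The supremum allows arbitrary drift, arbitrary dependence, and any choice among tied oracles. The learner may predict outside $\mathcal H_N$.

Averaging over time is necessary. Take $\mathcal H=\{-1,1\}$ and an unknown sign $\sigma$. Let the past labels be independent signs with mean $\sigma\eta$, and let $Y_t=\sigma$. The weighted oracle has risk zero at time $t$, while the minimax risk tends to one as $\eta\to0$.

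**Contribution.**

1. We introduce the forgetting modulus of a weight vector and show that it equals $\mathcal E_N(w)$ up to universal constants (Sections 2 and 3.1).
2. We show that one learner competes with a large family of time-varying weights, for any class that admits regret bounds on intervals (Section 3.2).
3. We classify smooth kernels into three regimes with sharp rates, and find the exact factor by which a cut-off inflates the oracle drift (Section 4).
4. For linear and nonparametric regression, we obtain (1) with leading constant one, adaptively in the weights and the resolution (Section 5). For time-averaged risk, this gives the adaptive procedure that Brock and Nagler (2026b) leave open.

## 2 Related Weight Measures

Fix a nonzero $w\in[0,\infty)^n$, and set $w_j=0$ for $j\notin\{1,\dots,n\}$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Effective Sample Size.** The usual summary of $w$ is $n_{\rm eff}=\|w\|_1^2/\|w\|_2^2$. It measures how accurately the weighted risk of a hypothesis can be estimated. Without curvature or norm equivalence, two hypotheses can have almost equal weighted risks and very different risks in the next round. The question is how often the weighted oracle can profit from this.

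**Forgetting Modulus.** Call $g\in[-1,1]^{\mathbb Z}$ a *profile*, and let $G(y)=\sum_jw_jg_{j+y}$. For $m>0$, define

$$
\Phi_m(w)=\max\Big\{g_0:\ \sum_j(g_j^+)^r\le m,\quad G(y)\le G(0)\ \text{ for all }y\in\mathbb Z\Big\}.\tag{2}
$$

To read (2), think of $g_j$ as the advantage of a hypothesis over the learner $j$ rounds before the weighted oracle selects it. If time-shifted copies of this hypothesis compete, then $G(y)\le G(0)$ says that each is selected on schedule. The budget $m$ limits the advantage that can be hidden among $e^m$ hypotheses. The objective $g_0$ is what the weighted oracle collects.

The modulus does not change when $w$ is rescaled. A profile that is constant on $\{0,\dots,n\}$ and equals $-1$ elsewhere gives

$$
\Phi_m(w)\ge\min\{1,\ m/(n+1)\}^{1/r}.\tag{3}
$$

For upper bounds we use the dual program. For $x\ge0$, let $\|x\|_{(m)}=\max\{\langle x,f\rangle:0\le f\le1,\ \sum_jf_j^r\le m\}$.

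**Proposition 2.1.** *For multipliers $\lambda_y\ge0$, $1\le|y|\le n$, let*

$$
\nu_j=\mathbb 1\{j=0\}+\sum_y\lambda_y(w_j-w_{j-y}).
$$

*Then $\Phi_m(w)=\min_\lambda\{\|\nu^+\|_{(m)}+\|\nu^-\|_1\}$.*

Section 3 connects this quantity to learning, Section 4 evaluates it, and Section 5 treats regression.

## 3 General Results

### 3.1 Minimax Estimation Error

**Theorem 3.1.** *For either loss, every nonzero $w\in[0,\infty)^n$, and every $N\ge(7n)^5$,*

$$
\frac1{20}\,\Phi_{\log N}(w)\ \le\ \mathcal E_N(w)\ \le\ 8\,\Phi_{\log N}(w).
$$

*The upper bound holds for all $N\ge2$, and at every finite horizon with an extra factor $1+n/T$. The lower bound holds already for independent observations whose weighted oracle is unique for all $t>n$.*

The weights may be irregular or seasonal, and may have gaps. The condition on $N$ only asks that the complexity $\log N$ be at least of order $\log n$.

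The two bounds come from the two sides of Proposition 2.1. A dual solution shows that the weighted oracle is, on average and up to an error of order $\|\nu^-\|_1$, no better than a mixture of hypotheses that are each held fixed on a set of rounds. The learner competes with that mixture.

A primal solution yields a hard process. Groups of hypotheses take turns in the lead, and the good member of each group is identified by a random key. The marginal distributions determine the key, but the observations reveal almost nothing that helps to predict the next label. The proof is in Appendix B.

### 3.2 Adaptation to the Weights

The learner in Theorem 3.1 depends on $w$. We now give one guarantee for many weights, which may also vary over time. A *forgetting scheme* is an array with $1=w_{i,i+1}\ge w_{i,i+2}\ge\dots\ge0$. Its oracle $\bar h_{w,t}$ minimizes $\sum_{i<t}w_{i,t}R_i$.

For $1\le i<t\le T$, let $\mu_{i,t}=w_{i,t}-w_{i,t+1}$ be the weight that observation $i$ loses in round $t$. Put $\mu_{i,T+1}=w_{i,T+1}$ for $1\le i\le T$, and $\mu_{i,t}=0$ otherwise. Define

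$$
M(w)=\sum_{t=1}^{T+1}\sum_i(\mu_{i,t}-\mu_{i+1,t})^+ .
$$

**Theorem 3.2.** *Let the class and the bounded loss be arbitrary. Suppose that, for a concave function $\mathrm{Reg}$, a learner satisfies*

$$
\sum_{t\in I}\big[\mathbb EL(X_t,f_t)-R_t(h)\big]\le\mathrm{Reg}(|I|)
$$

*for all $h\in\mathcal H$ and all intervals $I\subseteq\{1,\dots,T\}$. Then, for every forgetting scheme,*

$$
\sum_{t=1}^T\big[\mathbb EL(X_t,f_t)-R_t(\bar h_{w,t})\big]\le M(w)\,\mathrm{Reg}\big(T/M(w)\big).
$$

For discount factors $\gamma_t\in[0,1]$ and $w_{i,t}=\gamma_{i+1}\cdots\gamma_{t-1}$, each $\mu_{i,t}$ is nondecreasing in $i<t$. Hence

$$
M(w)\le1+\sum_{t=1}^T(1-\gamma_t).\tag{4}
$$

Exponential weights with horizon $s=1/(1-\gamma)$ thus have $M\le1+T/s$. A restart at a structural break adds at most one. The scheme may be chosen with full knowledge of the distributions.

Weighted ERM has no such guarantee. Let $Y_t=(-1)^t\sigma$ for a random sign $\sigma$, and use square loss with $\mathcal H=\{-1,1\}$. Both hypotheses have risk $2$. Exponentially weighted ERM predicts $Y_{t-1}$ and has loss $4$.

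## 4 Weight Families

We now evaluate the modulus for standard weights. The proofs are in Appendix C.

**Setup.** Normalize $w_1=1$, and let $\mu_j=w_j-w_{j+1}$ for $j\ge1$. These decrements sum to one.

### 4.1 Decreasing Weights

**Proposition 4.1.** *Consider square loss and nonincreasing $w$. Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the ordered decrements. For every integer $m\ge1$,*

$$
\frac16\sum_{j=1}^m\mu_{(j)}\le\Phi_m(w)\le\sum_{j=1}^m\mu_{(j)}.
$$

The minimax estimation error is therefore of the order of the $\log N$ largest drops of the weights added together. Triangular and uniform weights of length $s$ both have $n_{\rm eff}\asymp s$. Their errors are of order $\min\{1,\log N/s\}$ and $1$, respectively. Exponential weights truncated after $n$ lags have error of order $\min\{1,(1-\gamma)\log N\}+\gamma^{n-1}$.

### 4.2 Kernel Weights

**Theorem 4.2.** *Let $K\in C^2[0,1]$ be nonnegative with $K(0)=1$, and let $w_j=K((j-1)/s)$ for $j=1,\dots,s$. For all sufficiently large $s$ and $(7s)^5\le N\le e^s$, the order of $\mathcal E_N(w)$ is as follows, with constants depending only on $K$.*

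| | Kernel | Square loss | Absolute loss |
|---|---|---|---|
| (i) | $K(1)=0$, nonincreasing | $\log N/s$ | $(\log N/s)^{1/2}$ |
| (ii) | $K(1)=0$, not monotone | $(\log N/s)^{1/2}$ | $(\log N/s)^{1/3}$ |
| (iii) | $K(1)>0$ | $1$ | $1$ |

Row (i) gives the iid rates for $s$ observations. It includes the triangular and Epanechnikov kernels. Row (ii) shows that any fixed increase in the kernel, such as a small seasonal bump, changes the exponent. In row (iii) the error does not vanish at all. All three rows have $n_{\rm eff}\asymp s$.

These lower bounds are consistent with the estimation theorem of Brock and Nagler (2026b), since the hard processes violate its norm equivalence. They show that, without such conditions, no learner attains a vanishing rate determined by $n_{\rm eff}$ and $\log N$ alone.

### 4.3 Sliding Windows

One might try to repair row (iii) by allowing a constant factor in front of the oracle drift. The best such factor can be found exactly. Write

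$$
\mathrm{Exc}=\frac1T\sum_t\big[\mathbb EL(X_t,f_t)-R_t(\bar h_t)\big],\qquad \mathrm{Drift}=\frac1T\sum_t\big[R_t(\bar h_{w,t})-R_t(\bar h_t)\big].
$$

**Proposition 4.3.** *Consider square loss and nonincreasing $w$ with $n\ge2$ and last weight $w_n=\kappa\in(0,1]$.*

*(i) If $\kappa<1$, there is a learner such that, for every process,*

$$
\mathrm{Exc}\le\frac{\mathrm{Drift}+8(1+n/T)\log N\,\max_{j<n}\mu_j}{1-\kappa}.
$$

*(ii) Let $N=8(2n+1)$ and $\eta\in(0,1)$. For every learner and horizon, there are independent observations with $R_t(\bar h_t)=0$ for all $t$, oracle drift $1-(1-\eta)^2\kappa$ for all $t>n$, and $\mathrm{Exc}\ge(1-\eta)^2$.*

For a nonincreasing kernel and $s\to\infty$, the optimal factor is therefore $1/(1-K(1))$. For the uniform window it is infinite. The data in (ii) are then noiseless and correctly specified, and the oracle drift is at most $2\eta$. Yet every learner does almost as badly as predicting zero.

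The uniform window already has a nonvanishing estimation error for two constant predictors.

**Proposition 4.4.** *Consider square loss, $\mathcal H=\{-1/600,\,1/600\}$, and a uniform window of any length $s\ge3$. The minimax estimation error over independent binary labels is at least a universal positive constant.*

## 5 Linear and Nonparametric Regression

Let $\mathcal H_1,\mathcal H_2,\dots$ now denote arbitrary classes of $[-1,1]$-valued functions, indexed by a resolution $q$. Write $N_\infty(\epsilon,\mathcal H_q)$ for their sup-norm covering numbers, assumed finite. Let $\mathrm{Drift}(w,q)$ and $\mathrm{Approx}(q)$ be the time averages of the last two terms of (1) for $\mathcal H_q$.

**Corollary 5.1.** *For square loss, there is one learner such that, for every process with $|Y_t|\le1$, every $q$, and every forgetting scheme $w$,*

$$
\frac1T\sum_{t=1}^T\big[\mathbb EL(X_t,f_t)-R_t(h_t^*)\big]\le\mathrm{Drift}(w,q)+\mathrm{Approx}(q)+\frac{M(w)}T\,C_q,
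$$

*where $C_q=8\log N_\infty(1/T,\mathcal H_q)+8\log(q(q+1)T)+4$.*

The proof is in Appendix D. The classes need not be convex, so bounded neural networks are covered.

**Linear Models.** For $\{z\mapsto\beta^\top z:\|\beta\|_2\le1\}$ on the unit ball of $\mathbb R^p$, the log covering number is at most $p\log(1+2T)$. By (4), the average in-class excess risk is at most

$$
\inf_{1\le s\le T}\Big\{\mathrm{Drift}(s)+\frac{Cp\log(2T)}s\Big\},
$$

where $\mathrm{Drift}(s)$ belongs to exponential weights with horizon $s$. No condition on the Gram matrices, the dependence, or the specification is used. Suppose the smooth-drift conditions of Brock and Nagler (2026b, Section 4.3.3) hold at every time. Then this gives their optimized rate on average, up to logarithms, without knowledge of the drift parameters.

**Histograms.** For $q$ bins, the estimation term is of order $q\log(2T)/s$. The learner attains the best trade-off over $s$ and $q$ jointly. The bound contains the actual oracle drift, so any cancellation in that quantity is retained.

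## 6 Discussion

Whether the oracle drift is an attainable benchmark depends on the shape of the weights. For exponential weights and smooth kernels that decrease to zero, it is attainable on average at the iid rate, with no condition on the process beyond boundedness. For a uniform window, it can be arbitrarily small when the labels are essentially unpredictable. The forgetting modulus gives the answer for every nonnegative weight vector.

The results concern time averages, and the learners aggregate hypotheses. The lower bound in Theorem 3.1 is a worst case over classes of a given size. Particular classes, such as low-dimensional linear models, may behave better under irregular weights. A class-specific modulus, and a matching lower bound for signed weights, remain open.

### AI use statement

This paper, including its proofs, was produced by a generative AI system.

---

# Supplementary Materials

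## A Extended Related Work

Brock and Nagler (2026a) give a lower bound for weighted mean estimation that matches the effective sample size. Our lower bound concerns general finite classes and leads to a different functional of the weights. Mazzetto and Upfal (2023) and Huang and Wang (2025) choose windows adaptively. Their guarantees measure changes of the whole risk function and can hold at a given time. Ours use the oracle drift itself and hold on average.

Interval regret is known to control discounted regret (Cesa-Bianchi et al., 2012) and dynamic regret under a variation budget (Zhang et al., 2018). Jacobsen and Cutkosky (2024) obtain dynamic regret for linear regression by discounting. Theorem 3.2 combines such an interval decomposition with a weighted form of the be-the-leader argument (Kalai and Vempala, 2005). The learner in Corollary 5.1 is the standard one with specialist experts (Freund et al., 1997; Hazan and Seshadhri, 2009). What is new there is the comparison with the weighted oracle.

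Schneider and Vodrahalli (2024) show that natural sliding-window algorithms can have constant regret, and they average restarted learners to avoid this. Our obstruction runs the other way: the sliding-window oracle does too well to be matched. Our upper bound uses a similar averaging of overlapping learners.

The multipliers in Proposition 2.1 have the form of those of Zames and Falb (1968) in control theory. The second-moment calculation in the lower bound is a noisy version of the leftover hash lemma (Impagliazzo et al., 1989). Lemma B.1 adapts the usual analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006).

## B Proof of Main Results

### B.1 Duality

*Proof of Proposition 2.1.* Replace all entries of a profile outside $\{0,\dots,n\}$ by $-1$. This preserves $g_0$ and $G(0)$, and does not increase the budget or any $G(y)$. Afterwards, $G(y)=-\|w\|_1\le G(0)$ for $|y|>n$. So (2) is the maximum of $g_0$ over the compact convex set

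$$
\mathcal C=\Big\{g\in[-1,1]^{\{-n,\dots,2n\}}:\sum_j(g_j^+)^r\le m\Big\},
$$

subject to the linear constraints with $1\le|y|\le n$.

The profile

$$
g^\circ=w/\|w\|_\infty-1\tag{5}
$$

is nonpositive. It satisfies $G(y)<G(0)$ for all $y\ne0$, since $\sum_jw_jw_{j+y}<\sum_jw_j^2$. By Slater's condition,

$$
\Phi_m(w)=\min_{\lambda\ge0}\max_{g\in\mathcal C}\Big\{g_0+\sum_y\lambda_y\big(G(0)-G(y)\big)\Big\}=\min_{\lambda\ge0}\max_{g\in\mathcal C}\langle\nu,g\rangle.
$$

The inner maximum sets $g_j=-1$ where $\nu_j<0$ and spends the budget on the other coordinates. Its value is $\|\nu^-\|_1+\|\nu^+\|_{(m)}$. ∎

### B.2 Upper Bound

**Lemma B.1.** *Let $m=\log N$. For any finite sequence of round weights $\pi_i\ge0$, there is an online strategy such that, for all data and all $h\in\mathcal H_N$,*

$$
\sum_i\pi_i\big[L(X_i,f_i)-L(X_i,h)\big]\le8\|\pi\|_{(m)}.
$$

*Proof.* The support function of an intersection of two norm balls is the infimal convolution of their support functions. Hence $\pi=\pi'+\pi''$ with

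$$
\|\pi\|_{(m)}=\|\pi'\|_1+m\|\pi''\|_\infty\quad(r=1),\qquad \|\pi\|_{(m)}=\|\pi'\|_1+\sqrt m\,\|\pi''\|_2\quad(r=2).
$$

Clipping $\pi''$ to $[0,\pi]$ increases neither norm, so both parts may be taken nonnegative. Losses lie in $[0,4]$, so $\pi'$ contributes at most $4\|\pi'\|_1$. We may assume $\pi''\ne0$.

Predict the mean of $h(Z_i)$ under $p_i(h)\propto\exp\{-\eta\sum_{l<i}\pi''_lL(X_l,h)\}$. For every $h$,

$$
\prod_i\mathbb E_{h'\sim p_i}e^{-\eta\pi_i''L(X_i,h')}\ge N^{-1}e^{-\eta\sum_i\pi_i''L(X_i,h)}.
$$

For square loss, take $\eta=1/(8\|\pi''\|_\infty)$. The map $f\mapsto e^{-c(y-f)^2}$ is concave on $[-1,1]$ for $0\le c\le1/8$. So the $i$th factor is at most $e^{-\eta\pi_i''L(X_i,f_i)}$, and $\pi''$ contributes at most $8m\|\pi''\|_\infty$.

For absolute loss, Hoeffding's lemma and convexity give the same bound on the factor, multiplied by $e^{(\eta\pi_i'')^2/2}$. Optimizing $\eta$ gives a contribution of at most $\sqrt{2m}\,\|\pi''\|_2$. ∎

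*Proof of the upper bound in Theorem 3.1.* Set $R_i=0$ for $i\notin\{1,\dots,T\}$. For each $t\in\mathbb Z$, let $h_t$ minimize $S_t=\sum_jw_jR_{t-j}$, with $h_t=\bar h_{w,t}$ for $1\le t\le T$. These hypotheses are not random. Define

$$
a_j=\sum_{i=1}^TR_i(h_{i+j})\in[0,4T].
$$

Then $a_0$ is the total risk of the weighted oracle. Summing $S_t(h_t)\le S_t(h_{t+y})$ over $t\in\mathbb Z$ gives

$$
\sum_jw_ja_j\le\sum_jw_ja_{j+y}\qquad\text{for all }y.\tag{6}
$$

Let $\nu$ be optimal in Proposition 2.1 for $m=\log N$. By (6), $\langle\nu,a\rangle\le a_0$. The entries of $\nu$ sum to one, and $\nu^+$ is supported on $\{0,\dots,n\}$. The probability vector $\pi=\nu^+/\|\nu^+\|_1$ therefore satisfies $\pi\le\nu^+$, and

$$
\langle\pi,a\rangle\le a_0+4T\|\nu^-\|_1.\tag{7}
$$

For each $t\in\{1,\dots,T+n\}$, run a copy $f^{(t)}$ of the strategy in Lemma B.1, with weight $\pi_{t-i}$ on round $i$. Predict $f_i=\sum_j\pi_jf_i^{(i+j)}$. Use convexity of the loss, and compare copy $t$ with $h_t$. This gives

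$$
\sum_{i=1}^T\mathbb EL(X_i,f_i)\le\sum_{t=1}^{T+n}\sum_{i=1}^T\pi_{t-i}\,\mathbb EL(X_i,f_i^{(t)})\le\langle\pi,a\rangle+8(T+n)\|\pi\|_{(m)}.\tag{8}
$$

By (7) and $\pi\le\nu^+$, the right side is at most $a_0+8(T+n)\Phi_m(w)$. ∎

### B.3 Lower Bound

*Proof of the lower bound in Theorem 3.1.* Put

$$
m=\tfrac15\log N\ge1,\qquad Q=2n+1,\qquad k=\lfloor\log_2(N/Q)\rfloor.
$$

*Step 1: a strictly feasible profile.* Take an optimizer of $\Phi_m(w)$ that equals $-1$ outside $\{0,\dots,n\}$. Mix it with $g^\circ$ from (5), giving $g^\circ$ a small weight $\eta>0$. The resulting profile $g$ has the following properties:

- $G(y)<G(0)$ for all $y\ne0$, and $g=-1$ outside $\{0,\dots,n\}$;
- its budget is strictly below $m$;
- $g_0\to\Phi_m(w)$ as $\eta\to0$.

At a lag $j^*$ where $w$ is largest, $|g_{j^*}|\le1-\eta$. Add the same small positive number to $g_{j^*}^+$ and $g_{j^*}^-$. This gives a decomposition

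$$
g=\alpha-\beta,\qquad\alpha_j,\beta_j\in[0,1],\qquad\sum_j\alpha_j^r\le m,\qquad\alpha_{j^*}>0,
$$

with $\alpha=0$ outside $\{0,\dots,n\}$. Set $b_j=\alpha_j^{r/2}$, so that $\sum_jb_j^2\le m$. Let $c_j=b_j$ for square loss and $c_j=1$ for absolute loss.

*Step 2: the process.* Index $Q2^k$ hypotheses by pairs in $\mathbb Z_Q\times\mathbb F_2^k$. Any remaining coordinates of $Z_t$ are zero. For each $d\in\mathbb Z$, fix a key $v_d\in\mathbb F_2^k$. Write $\chi(u,v)=(-1)^{\langle u,v\rangle}$.

Each round is *public* or *hidden*, with probability $1/2$ each. In a public round $Y_t=1$. In a hidden round $Y_t$ is a uniform sign.

At time $t$, every residue in $\mathbb Z_Q$ has a unique representative $d=t+j$ with $|j|\le n$. Call $j$ its lag. Draw a uniform $u_{d,j}\in\mathbb F_2^k$ and a sign $\epsilon_{d,j}$ with mean $b_j$, and put

$$
\zeta_{d,j}=\epsilon_{d,j}\,\chi(u_{d,j},v_d).
$$

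Coordinate $(d\bmod Q,\,v)$ of $Z_t$ equals

$$
1-\beta_j^{r/2}\quad\text{in a public round},\qquad c_j\,Y_t\,\zeta_{d,j}\,\chi(u_{d,j},v)\quad\text{in a hidden round}.
$$

All draws are independent. For fixed keys, the observations are thus independent.

*Step 3: the weighted oracle.* In a public round, a hypothesis at lag $j$ has loss $\beta_j$.

In a hidden round, the hypothesis with $v=v_d$ predicts $c_jY_t\epsilon_{d,j}$. Its expected loss is $1-\alpha_j$ under either loss function. If $v\ne v_d$, then $\chi(u_{d,j},v+v_d)$ is an independent uniform sign, and the expected loss is at least one.

So the hypothesis with the correct key has risk $(1-g_j)/2$. The other members of its group have risk larger by at least $\alpha_j/2$. At negative lags, all members have risk one, as do the zero coordinates.

Fix $t>n$ and a group with current lag $y$. Its preceding $n$ rounds have lags $y+1,\dots,y+n$, except that values above $n$ wrap around to negative lags. The risk at those rounds is one, in agreement with $g=-1$ above $n$. Hence the smallest weighted risk in the group is

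$$
\big(\|w\|_1-G(y)\big)/2.
$$

This is uniquely minimized at $y=0$, where it is below the value $\|w\|_1$ of the zero coordinates. Within that group, the correct key is strictly best because $w_{j^*}\alpha_{j^*}>0$. Therefore

$$
\bar h_{w,t}=(t\bmod Q,\,v_t),\qquad R_t(\bar h_{w,t})=(1-g_0)/2.\tag{9}
$$

*Step 4: the learner.* Now draw the keys independently and uniformly. The blocks $\Xi_d=(u_{d,j},\zeta_{d,j})_{|j|\le n}$ are independent of one another, of the round types, and of the labels. Relative to the uniform law, each block has density

$$
p(u,\zeta)=2^{-k}\sum_v\prod_j\big(1+b_j\zeta_j\chi(u_j,v)\big).
$$

Since $\mathbb E_u\chi(u,v+v')=\mathbb 1\{v=v'\}$, its second moment under the uniform law is

$$
\mathbb Ep^2=1-2^{-k}+2^{-k}\prod_j(1+b_j^2)\le1+2^{-k}e^m.
$$

Its Kullback–Leibler divergence from the uniform law is therefore at most $2^{-k}e^m\le2Qe^m/N$.

Fix $t$, and replace the $Q$ blocks with $|d-t|\le n$ by uniform ones. By Pinsker's inequality, this changes the joint law in total variation by at most

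$$
\tau=Q\sqrt{e^m/N}=QN^{-2/5}\le\frac3{49n}.
$$

In a hidden round, $Y_t$ enters $Z_t$ only through the products $Y_t\zeta_{d,d-t}$. Under the modified law, the signs $\zeta_{d,d-t}$ are uniform and independent of everything else. So $Y_t$ is independent of $Z_t$ and the past, and every prediction has expected loss at least one. Losses lie in $[0,4]$, so under the original law

$$
\mathbb EL(X_t,f_t)\ge(1-4\tau)/2.\tag{10}
$$

*Step 5: conclusion.* By (3), $\Phi_m(w)\ge1/(2n)$, so $4\tau\le\Phi_m(w)/2$. By (9) and (10), the estimation term averaged over the keys is at least $(g_0-\Phi_m(w)/2)/2$ at every $t>n$. The first $n$ rounds contribute at least $-4n$ in total.

For every learner, some fixed choice of keys is at least as bad as this average. Letting $T\to\infty$ and then $\eta\to0$ gives $\mathcal E_N(w)\ge\Phi_m(w)/4$. Finally, dividing a feasible profile by five shows that $\Phi_m(w)\ge\Phi_{5m}(w)/5$. ∎

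### B.4 Adaptation to the Weights

*Proof of Theorem 3.2.* Let $e_t(h)=R_t(h)-\mathbb EL(X_t,f_t)$ and $S_t=\sum_{i<t}w_{i,t}e_i$. Then $\bar h_{w,t}$ minimizes $S_t$, and for $t\le T$,

$$
S_{t+1}=S_t+e_t-\sum_i\mu_{i,t}e_i.
$$

Evaluating at $\bar h_{w,t}$ gives

$$
e_t(\bar h_{w,t})\ge\inf S_{t+1}-\inf S_t+\inf_h\sum_i\mu_{i,t}e_i(h).
$$

Sum over $t$, using $S_1=0$ and $S_{T+1}=\sum_i\mu_{i,T+1}e_i$:

$$
\sum_{t=1}^Te_t(\bar h_{w,t})\ge\sum_{t=1}^{T+1}\inf_h\sum_i\mu_{i,t}e_i(h).\tag{11}
$$

Split each superlevel set of $i\mapsto\mu_{i,t}$ into maximal intervals, and integrate over the level. This gives $\mu_{\cdot,t}=\sum_Ic_{I,t}\mathbb 1_I$ with $c_{I,t}\ge0$.

Counting right endpoints shows that $\sum_{t,I}c_{I,t}=M(w)$. Since $\sum_t\mu_{i,t}=1$ for each $i\le T$, we also have $\sum_{t,I}c_{I,t}|I|=T$. By the assumption and Jensen's inequality, the right side of (11) is at least

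$$
-\sum_{t,I}c_{I,t}\,\mathrm{Reg}(|I|)\ge-M(w)\,\mathrm{Reg}\big(T/M(w)\big).\qquad∎
$$

## C Weight Families

For $w_1=1$, summation by parts gives

$$
G(y)-G(y-1)=E(y)-g_y,\qquad E(y)=\sum_{j\ge1}\mu_jg_{j+y}.\tag{12}
$$

In particular, the constraint $G(-1)\le G(0)$ is equivalent to $g_0\le E(0)$.

### C.1 Decreasing Weights

*Proof of Proposition 4.1.* The upper bound follows from $g_0\le E(0)\le\langle\mu,g^+\rangle$.

For the lower bound, let $J$ index the $m$ largest decrements. On positive lags, set

$$
g=\mathbb 1_{[1,m]}\quad\text{if }w_{m+1}\le\tfrac12,\qquad g=\mathbb 1_{[1,m]}+\tfrac12\mathbb 1_J\quad\text{otherwise}.
$$

Put $g_0=E(0)$ and $g_j=0$ for $j<0$. In both cases, $g_0\ge\frac12\sum_{j\le m}\mu_{(j)}$. Since $E\ge0$, (12) gives $G(y)\le G(0)$ for $y<0$.

For $y>0$, the contribution of $\mathbb 1_{[1,m]}$ to $G(y)-G(0)$ is nonpositive. In the second case it is at most $-\min(y,m)/2$. The contribution of $\mathbb 1_J$ is at most $y$ by (12), and at most $m$ because $w\le1$. So $G(y)\le G(0)$ again.

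Finally, $g\le3/2$ and $\sum_jg_j\le3m$. Thus $g/3$ is feasible. ∎

### C.2 Kernel Weights

*Proof of Theorem 4.2.* By Theorem 3.1, it suffices to evaluate $\Phi_m(w)$ for $2\le m\le s$. Let $L_K=\|K'\|_\infty$. All constants below depend only on $K$.

*Case (i).* The vector $\mu$ is a probability vector with entries at most $L_K/s$. By Jensen's inequality,

$$
g_0\le\langle\mu,g^+\rangle\le(L_Km/s)^{1/r}.
$$

The lower bound is (3).

*Case (iii).* The upper bound $\Phi_m\le1$ is immediate. Let $c=\min\{K(1),1\}/4$. Take $g_s=1$, $g_{s+1}=-1$, $g_0=c$, $g_{-1}=-c$, and zero elsewhere. The budget is at most two, and

$$
G(y)=w_{s-y}-w_{s+1-y}+c\,(w_{-y}-w_{-y-1}).
$$

For large $s$, we have $G(0)\ge K(1)-L_K/s$ and $G(y)\le L_K/s+c$ for $y\ne0$. The profile is then feasible, so $\Phi_m\ge c$.

*Case (ii), upper bound.* Since $K\in C^2$ and $K(1)=0$,

$$
|E(y)-E(y-1)|\le|\mu_1|+\sum_{j\ge1}|\mu_j-\mu_{j+1}|\le C/s.
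$$

Let $g$ be feasible with $g_0>0$, and put $k=\lfloor g_0s/(2C)\rfloor$. If $k=0$, then $g_0\le2C/s$, which suffices. Otherwise, $E(y)\ge g_0/2$ for $1\le y\le k$. By (12) and Hölder's inequality,

$$
0\ge G(k)-G(0)\ge kg_0/2-k(m/k)^{1/r}.
$$

Thus $kg_0^r\le4m$, and so $g_0^{r+1}\lesssim m/s$.

*Case (ii), lower bound.* We first construct a loss sequence $\ell$ whose weighted sum is nearly minimal at shift zero but is about to grow.

Choose $0<x_1<x_2<1$ with $K(x_2)-K(x_1)=2\Delta>0$. Choose $x_0\in(0,x_1)$ with $|K-1|\le1/4$ on $[0,x_0]$. Let $j_i=\lceil x_is\rceil$ for $i=1,2$. For large $s$, we have $w_{j_2}-w_{j_1}\ge\Delta$. Set

$$
\Lambda=1+\frac{4L_K}\Delta+\frac{16\|K\|_\infty}{\Delta x_0^2}.
$$

Let $J\ge1$ be the first index with $w_Je^{\Lambda J/s}\le1/2$. Then $x_0s<J-1\le s$. By minimality of $J$,

$$
w_{J-y}\ge w_J(1+\Lambda y/s)\qquad\text{for }0\le y<J.\tag{13}
$$

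Moreover, $w_J\ge w_{J-1}-L_K/s\ge e^{-\Lambda}/4$ for large $s$.

Let $\theta=c(m/s)^{1/(r+1)}$ and $B=\lceil\theta s/w_J\rceil$. For small $c$ and large $s$, we have $\theta\le w_J$ and $B\le x_0s$. Define

$$
\varepsilon=\frac{w_J+\theta}{w_{j_2}-w_{j_1}}\le\frac{2w_J}\Delta,\qquad\ell_j=\mathbb 1\{j\ge J\}+\varepsilon\,\mathbb 1\{j_1\le j<j_2\},\qquad A(y)=\sum_jw_j\ell_{j+y}.
$$

Then $\langle\mu,\ell\rangle=-\theta$. For $1\le y\le x_0s$, (13) gives

$$
A(y)-A(y-1)=w_{J-y}-\varepsilon(w_{j_2-y}-w_{j_1-y})\ge-\theta+w_J\Big(\Lambda-\frac{4L_K}\Delta\Big)\frac ys\ge-\theta+\frac{w_Jy}s.
$$

These increments are at least $-\theta$, and they are nonnegative for $y\ge B$. For $y>x_0s$, (13) gives

$$
A(y)-A(0)\ge\sum_{1\le i\le x_0s}w_{J-i}-\varepsilon s\|K\|_\infty\ge w_Js\Big(\frac{\Lambda x_0^2}8-\frac{2\|K\|_\infty}\Delta\Big)\ge0.
$$

Altogether,

$$
A(y)-A(0)\ge-\theta\min(y,B)\qquad\text{for all }y\ge1.\tag{14}
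$$

For a small constant $\rho>0$, define the profile

$$
g_j=\rho\,\big(2\theta\,\mathbb 1\{j\le B\}-\ell_j\big)\quad(j\ge1),\qquad g_0=E(0),\qquad g_j=-1\quad(j<0).
$$

Here $g_0=\rho\theta\,(1+2(1-w_{B+1}))\in[\rho\theta/2,\ 3\rho\theta/2]$. We check the constraints.

- For $y\ge1$, the block on $[1,B]$ lowers $G(y)-G(0)$ by at least $\frac32\rho\theta\min(y,B)$. By (14), this outweighs the effect of $\ell$.
- For $y=-1$, equality holds by (12).
- For $y=-k\le-2$, the entries at negative lags contribute $-\sum_{j<k}w_j\le-c_1\min(k,s)$ to $G(y)-G(0)$. The other entries are at most $C_1\rho$ in absolute value. They contribute at most $C_1\rho\sum_j|w_j-w_{j+k}|\le C_2\rho\min(k,s)$.

Thus all constraints hold and $|g|\le1$ when $\rho$ is small. The budget is at most $(B+1)(2\rho\theta)^r\lesssim s\theta^{r+1}+\theta^r$, which is at most $m$ for small $c$. Hence $\Phi_m(w)\ge\rho\theta/2$. ∎

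### C.3 Sliding Windows

*Proof of Proposition 4.3.* (i) In the definition of $a_j$ in Appendix B.2, replace $R_i$ by $R_i-R_i(\bar h_i)$. Then $a_j\ge0$, $a_0=T\cdot\mathrm{Drift}$, and (6) still holds. Let $\pi_j=\mu_j/(1-\kappa)$ for $1\le j<n$. Taking $y=-1$ in (6) gives

$$
a_0\ge\langle\mu,a\rangle\ge(1-\kappa)\langle\pi,a\rangle.
$$

Apply (8) to this probability vector, with $\sum_iR_i(\bar h_i)$ subtracted from both sides. The claim follows from $\|\pi\|_{(m)}\le m\|\pi\|_\infty$.

(ii) Fix signs $(\sigma_t)$. Index the hypotheses by a residue modulo $2n+1$ and three signs $(v_0,v_1,v_n)$. Define lags as in Appendix B.3. Choose $c\in[0,1]$ with $2c-c^2=(1-\eta)\kappa$. Independently in each round:

- With probability $1-\eta$, set $Y_t=\sigma_t$. Hypotheses at lags $0$, $1$, and $n$ predict $cv_0$, $v_1$, and $v_n$, respectively.
- With probability $\eta$, set $Y_t=\sigma_{t+1}$. Hypotheses at lag $1$ predict $v_0$.

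All other predictions are zero.

In the group that reaches lag zero at time $d$, the choice $v_j=\sigma_{d-j}$ is best at every lag. Its risk at lag $j$ is $1-g_j$, where

$$
g_0=(1-\eta)^2\kappa,\qquad g_1=1,\qquad g_n=1-\eta,
$$

and all other entries vanish. In particular, $R_t(\bar h_t)=0$.

We have $G(0)=1+(1-\eta)\kappa$. For $y>0$, $G(y)\le g_n$. For $y<0$, $G(y)\le g_0+g_1$. Both bounds are strictly below $G(0)$. A wrong $v_0$ has strictly larger risk at lag one. So for $t>n$, the weighted oracle is at lag zero with $v_0=\sigma_t$, and its risk is $1-g_0$.

Now draw the signs independently and uniformly. The features do not depend on them. If rounds $t-1$ and $t$ are both of the first type, then $Y_t$ is a sign that has not appeared before. The learner's expected loss is therefore at least $(1-\eta)^2$ in every round. Some fixed sign sequence is at least as bad as this average. ∎

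*Proof of Proposition 4.4.* Let $a=1/300$ and $c=a/2$. Split time into cycles of $3s$ rounds, and write each cycle as three rows of length $s$. Group the columns into $\lfloor s/3\rfloor$ consecutive triples. Give each triple in each cycle an independent uniform sign $\sigma$.

Define $U_t$ on the three rows of a triple by

$$
\sigma(0,1,8),\qquad\sigma(0,2,7),\qquad(0,0,0).
$$

Set $U_t=0$ in leftover columns and for $t\le0$. Given the signs, let the $Y_t\in\{-1,1\}$ be independent with means $m_t=a(U_{t+1}-U_t)$.

The window sum of the means is $a(U_t-U_{t-s})$. Whenever it is nonzero, the weighted oracle predicts $c$ times its sign. The first two rows of a triple have the following values.

| Row | $U_t-U_{t-s}$ | $m_t/a$ |
|---|---|---|
| first | $\sigma(0,1,8)$ | $\sigma(1,7,-8)$ |
| second | $\sigma(0,1,-1)$ | $\sigma(2,5,-7)$ |

The means vanish elsewhere. However ties are broken, a triple contributes at least

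$$
ca\,\big[(-1+7-8)+(-2+5+7)\big]=8ca
$$

to $\sum_tm_t\bar h_{w,t}$. We have $R_t(h)=1-2hm_t+c^2$, and a cycle has at most $15$ rounds per triple. So the oracle improves on the zero prediction by at least $16ca-15c^2>4a^2$ per triple.

In round $t$, a learner improves on zero by at most $m_t^2\,\mathbb E\big[\mathbb E(\sigma\mid\text{past})^2\big]$. Only six labels depend on $\sigma$, and their squared means sum to $192a^2$. Their mutual information with $\sigma$ is at most this sum. By Pinsker's inequality, the learner gains at most $2(192a^2)^2<a^2$ per triple.

The long-run gap is thus at least $3a^2/15$ per round. ∎

## D Linear and Nonparametric Regression

*Proof of Corollary 5.1.* For each $q$, take a $1/T$-net of $\mathcal H_q$ with $N_q=N_\infty(1/T,\mathcal H_q)$ elements and values in $[-1,1]$. Use one expert for each triple $(q,h,a)$, where $h$ is in the net and $a\in\{1,\dots,T\}$ is a starting time. Its weight in round $t$ is

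$$
p_t(q,h,a)=\frac1{q(q+1)N_qT}\exp\Big\{\frac18\sum_{i=a}^{t-1}\big[L(X_i,f_i)-L(X_i,h)\big]\Big\}.
$$

Predict the $p_t$-weighted mean of $h(Z_t)$ over the experts with $a\le t$.

By concavity of $f\mapsto e^{-(y-f)^2/8}$, the total weight of these experts does not increase in round $t$. The other weights are unchanged. The total weight starts at one, so every weight stays at most one. On every interval, the regret against a net element is therefore at most $8\log(q(q+1)N_qT)$.

The loss is $4$-Lipschitz in the prediction, so passing from the net to $\mathcal H_q$ adds at most $4$. Theorem 3.2 applies with the constant function $\mathrm{Reg}=C_q$. Inserting the result into (1) proves the claim. ∎
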